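\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bk}{\mathbf{k}}

\title{A short proof of the generalisation bounds for implicit-scheme-informed neural time steppers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network trained on the residual of an implicit time-stepping scheme can supply the starting value for Newton's method. For the Allen--Cahn equation and the implicit midpoint rule, Jin, Maierhofer, Schratz and Xiang bounded the generalisation error of such a network by its training error, both in the maximum and in the mean-square sense. We give a short and elementary proof of both bounds, including the estimates on the amount of training data. The idea is to compare the exact step at an unseen input directly with the network output at a nearby training input, so that the residual of the network is never estimated away from the training set. The proof needs one energy inequality and a rounding of Fourier coefficients. It applies to all time steps $\tau<2$ and gives explicit constants, which depend only on the step bound and on the Lipschitz constant of the network.
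\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns learned approximations to one implicit time step for the Allen--Cahn equation
\begin{equation}\label{eq:ac}
\partial_t u=\cL(u):=\varepsilon_{AC}^2\Delta u-u^3+u,\qquad \mathbf{x}\in\Omega,\quad t\in[0,T],
\end{equation}
where $u$ is real-valued, $\varepsilon_{AC}>0$, and $\Omega$ is a cube of dimension $d\in\{1,2,3\}$ with periodic, homogeneous Dirichlet or homogeneous Neumann boundary conditions.

Implicit schemes cope well with the stiffness of \eqref{eq:ac}, but each step calls for a nonlinear solve. Jin, Maierhofer, Schratz and Xiang \cite{JMSX} shorten this solve by starting Newton's method from the output of a network that is trained, without labels, on the residual of the scheme. Their two main theorems \cite[Theorems 3.3 and 3.4]{JMSX} say that, for suitable training data, a small residual on the data forces a small error on a whole Sobolev ball.

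The proof in \cite{JMSX}, which is the only one we know of, has two analytic stages. The error at an unseen input is first bounded by the residual at that input, using a resolvent bound, a Sobolev product estimate, a priori bounds and absorption for small time steps. A second estimate, which loses two derivatives, then compares this residual with the residual at a training point. Nets in $H^2$, Euclidean covering numbers and, for the average error, a comparison of volumes complete the argument. The same pattern of stability followed by sampling of the residual underlies the estimates for physics-informed networks in \cite{MM} and \cite{MFDL}.

In this work we remove the second stage. A stability estimate for the midpoint rule can perturb the initial value as well as the equation. Hence an approximate step from a training point is already an approximate step from every input that is close to it in $L^2$. Since the cubic term in \eqref{eq:ac} has a sign, this estimate takes a single inner product. It then remains to split the Sobolev ball into cells of small $L^2$ diameter, which we do by rounding Fourier coefficients.

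The ingredients are classical, and our contribution is the way they are combined. The energy argument belongs to the theory of B-stability and B-convergence \cite{Butcher,HW}; see \cite{Kraaijevanger} for the midpoint rule. Monotonicity was recently used to obtain reliable loss functions for nonlinear diffusion in \cite{CDG}, and Lipschitz bounds for implicit steps enter the supervised theory of \cite{CKY}. Counting rounded coefficients is a standard device in metric entropy \cite{KT}. Comparing expected and empirical losses cell by cell is the approach of Xu and Mannor \cite{XM}; see also \cite{SDK} for residual losses. No result from these papers, or from \cite{JMSX}, is needed in our proofs.

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:theory} states and proves the two theorems, and Section~\ref{sec:conclusion} discusses their scope. The two auxiliary statements are proved in the appendices.

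\section{Implicit-scheme-informed learning}\label{sec:setting}
\subsection{Function spaces}
Let $\Omega=[-\pi,\pi]^d$ with periodic boundary conditions. With the normalisation of \cite{JMSX}, we put
\[
\hat u_{\bk}=\frac1{(2\pi)^d}\int_\Omega u(\mathbf x)e^{-i\bk\cdot\mathbf x}\,d\mathbf x,\qquad
\|u\|_{H^s}^2=\sum_{\bk\in\mathbb Z^d}\langle\bk\rangle^{2s}|\hat u_{\bk}|^2,\qquad
\langle\bk\rangle=\max\{1,|\bk|\}.
\]
The norm and inner product of $L^2=H^0$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. The closed unit ball of a space $X$ is $B_X$, and $S_M$ is the space of trigonometric polynomials with frequencies $|\bk|_\infty\le M$. Throughout, $d\in\{1,2,3\}$ and $\alpha>2$. Since $H^2\subset L^\infty$ in these dimensions, $\cL$ maps $H^2$ into $L^2$.

\begin{remark}
As in \cite{JMSX}, Dirichlet and Neumann conditions on $[0,\pi]^d$ correspond to periodic functions that are odd, respectively even, in each variable. Our proofs apply unchanged in these subspaces. All functions, including those in $S_M$, are real-valued. This is also required by the uniqueness hypothesis \cite[Assumption 3.2]{JMSX}: over $\mathbb C$, the midpoint step of size $\tau<2$ from $u=0$ has the three constant solutions $0$ and $\pm2i\sqrt{2/\tau-1}$.
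\end{remark}

\subsection{The midpoint residual and the network}
For $u,v\in H^2$, the residual of the implicit midpoint rule with time step $\tau$ is
\begin{equation}\label{eq:res}
\cR(v;u)=u+\tau\cL\Big(\frac{u+v}{2}\Big)-v .
\end{equation}
The exact step $\Phi_\tau(u)$ solves $\cR(\Phi_\tau(u);u)=0$. A network $\Phi^*_\tau$ approximates $\Phi_\tau$ on a set of inputs $K\subset B_{H^\alpha}$.

\begin{assumption}\label{ass}
(i) For each $u\in K$ the midpoint rule has a solution $\Phi_\tau(u)\in H^2$.

\noindent(ii) The map $\Phi^*_\tau:K\to L^2$ satisfies $\|\Phi_\tau^*(u)-\Phi_\tau^*(w)\|\le\Lambda\|u-w\|$ for all $u,w\in K$.
\end{assumption}

Part (i) is weaker than \cite[Assumption 3.2]{JMSX}, which asks for a unique solution bounded in $H^\alpha$. Part (ii) is the property of the network used in \cite{JMSX}, whose constants also depend on $\Lambda$. We denote the error and the size of the residual at an input $u$ by
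\[
e(u)=\|\Phi_\tau(u)-\Phi^*_\tau(u)\|,\qquad r(u)=\|\cR(\Phi_\tau^*(u);u)\|,
\]
with $r(u)=\infty$ if $\Phi_\tau^*(u)$ lies outside the domain $H^2$ of $\cL$.

\section{Theoretical results}\label{sec:theory}
We first state the two generalisation bounds, then account for the amount of training data, and finally give the proofs. Fix any $\tau_0\in(0,2)$ and set
\begin{equation}\label{eq:ab}
a=\frac{2}{2-\tau_0},\qquad b=2a+1+\Lambda .
\end{equation}
For example, $\tau_0=1$ gives $a=2$ and $b=5+\Lambda$. For $\epsilon>0$ and integers $m\ge0$ we write
\[
J_\epsilon(m)=\lceil1/\epsilon\rceil^{2(2m+1)^d},\qquad m_\epsilon=\lfloor\epsilon^{-1/\alpha}\rfloor .
\]
In both theorems the training data are chosen independently of the time step and of the network.

\subsection{Fully discrete generalisation error}
A network that acts on values at $(2M+1)^d$ equispaced grid points is identified, by trigonometric interpolation, with a map $S_M\to S_M$. Let $K=S_M\cap B_{H^\alpha}$ and let $\mu$ be normalised Lebesgue measure on $K$. Interpolation is a linear isomorphism, so $\mu$ is also the uniform distribution on the corresponding grid vectors. For data $u_1,\dots,u_N\in K$, the average training and generalisation errors are
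\[
\bar\cE_T=\frac1N\sum_{j=1}^N r(u_j)^2,\qquad \bar\cE_G=\int_K e(u)^2\,d\mu(u).
\]

\begin{theorem}[cf.\ {\cite[Theorem 3.3]{JMSX}}]\label{thm:avg}
Let $M\in\mathbb N$, $K=S_M\cap B_{H^\alpha}$ and $\epsilon>0$. For every $N\ge N_\epsilon^{(M,d)}:=2J_\epsilon(\min\{M,m_\epsilon\})$ there are data $u_1,\dots,u_N\in K$ such that
\[
\bar\cE_G\le 4a^2\,\bar\cE_T+76\,b^2\epsilon
\]
whenever $0<\tau\le\tau_0$ and Assumption~\ref{ass} holds. The threshold satisfies
\begin{equation}\label{eq:count1}
N_\epsilon^{(M,d)}\le2\left\lceil(2/\epsilon)^{2^d(2M+1)^d}\right\rceil .
\end{equation}
\end{theorem}

For fixed $\Lambda$ and $\epsilon$, both the constants and the threshold stay bounded as $M\to\infty$. The corresponding bounds in \cite{JMSX} grow at least exponentially in $M$.

\subsection{Semi-discrete generalisation error}
Now let the network act on functions, and take $K=B_{H^\alpha}\cap B_{L^\infty}$. The maximum training and generalisation errors are
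\[
\cE_T^\infty=\max_{1\le j\le N}r(u_j),\qquad \cE_G^\infty=\sup_{u\in K}e(u).
\]

\begin{theorem}[cf.\ {\cite[Theorem 3.4]{JMSX}}]\label{thm:max}
Let $K=B_{H^\alpha}\cap B_{L^\infty}$ and $\epsilon>0$. For every $N\ge N_\epsilon:=J_\epsilon(m_\epsilon)$ there are data $u_1,\dots,u_N\in K$ such that
\[
\cE_G^\infty\le a\,\cE_T^\infty+19\,b\,\epsilon
\]
whenever $0<\tau\le\tau_0$ and Assumption~\ref{ass} holds. For every $\theta\ge1/\alpha$, the threshold satisfies
\begin{equation}\label{eq:count2}
N_\epsilon\le\left\lceil(4/\epsilon)^{2^d\left(2(\epsilon/2)^{-\theta}+1\right)^d}\right\rceil .
\end{equation}
\end{theorem}

The choice $\theta=\alpha-\frac12$ gives the count stated in \cite{JMSX}. The value $\theta=1/(\alpha-2)$, to which the Fourier truncation in $H^2$ used there leads, is admissible as well.

\subsection{Number of training data}\label{sec:count}
Both thresholds come from the following partition.

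\begin{proposition}\label{prop:cells}
Let $\epsilon>0$. Every $K\subset B_{H^\alpha}$ can be partitioned into at most $J_\epsilon(m)$ nonempty, relatively Borel cells of $L^2$ diameter at most $19\epsilon$, where $m=m_\epsilon$. If $K\subset S_M$, one may take $m=\min\{M,m_\epsilon\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cells}.
\end{proof}

The bounds \eqref{eq:count1} and \eqref{eq:count2} can be read off from the definition of $J_\epsilon$. If $\epsilon\ge1$, then $J_\epsilon(m)=1$. If $\epsilon<1$, then $\lceil1/\epsilon\rceil\le2/\epsilon$ and $m_\epsilon\le(\epsilon/2)^{-\theta}$, and it remains to use $2\le2^d$ in the exponent.

\subsection{Proof of the main theorems}
We use one stability estimate, in which the exact step and the approximate step may start from different inputs.

\begin{lemma}\label{lem:stab}
Let $0<\tau\le\tau_0$ and $u,v,w\in H^2$, and let $\Phi_\tau(u)\in H^2$ be a midpoint step from $u$. Then
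\[
\|\Phi_\tau(u)-v\|\le a\,\|\cR(v;w)\|+(2a+1)\|u-w\| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

Taking $v=\Phi_\tau(w)$ shows that the exact step is unique and Lipschitz continuous on $K$. In particular $e$ is continuous, and hence measurable. Taking $v=\Phi^*_\tau(w)$ instead gives the inequality behind both theorems: for all $u,w\in K$,
\begin{equation}\label{eq:key}
e(u)\le\|\Phi_\tau(u)-\Phi_\tau^*(w)\|+\|\Phi^*_\tau(w)-\Phi^*_\tau(u)\|\le a\,r(w)+b\,\|u-w\| .
\end{equation}
(If $r(w)=\infty$, there is nothing to prove.)

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $K_1,\dots,K_J$ be the cells of Proposition~\ref{prop:cells} that have positive measure, so that $J\le N/2$. Choose $n_i=\lceil N\mu(K_i)/2\rceil$ training points in $K_i$. This uses at most $N/2+J\le N$ points, and we choose the others arbitrarily in $K$.

Let $r_i$ be the smallest value of $r$ at a training point in $K_i$. Since $K\subset B_{L^2}$, each cell has diameter at most $\delta=\min\{19\epsilon,2\}$, and $\delta^2\le38\epsilon$. By \eqref{eq:key} we have $e\le ar_i+b\delta$ on $K_i$. As $\mu(K_i)\le2n_i/N$, it follows that
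\[
\bar\cE_G\le\sum_{i=1}^J\mu(K_i)\big(2a^2r_i^2+2b^2\delta^2\big)
\le\frac{4a^2}{N}\sum_{i=1}^Jn_ir_i^2+2b^2\delta^2
\le4a^2\bar\cE_T+76\,b^2\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Choose one training point in each cell of Proposition~\ref{prop:cells}, and the others arbitrarily in $K$. Every $u\in K$ shares a cell with some $u_j$, so \eqref{eq:key} gives
\[
e(u)\le a\,r(u_j)+19\,b\,\epsilon\le a\,\cE_T^\infty+19\,b\,\epsilon.\qedhere
\]
\end{proof}

\begin{remark}
The argument also avoids two points at which the proof in \cite{JMSX} needs more than is stated there.
\begin{itemize}
\item The proofs of \cite[Lemmas 3.3 and 3.4]{JMSX} use the product estimate in $H^s$, which holds for $s>d/2$, while the lemmas are applied with $s=0$. Here the cubic term is discarded because of its sign.
\item The proof of \cite[Lemma 3.4]{JMSX} applies $\Delta$ to a difference of network outputs, and so uses a Lipschitz bound in $H^2$. Assumption~\ref{ass} alone does not control the variation of the residual. For instance, the maps $\Phi_\tau^*(u)=\hat u_{\mathbf 0}\cos(nx_1)$ all admit $\Lambda=1$ and have $r(0)=0$, yet $r(1)\to\infty$ as $n\to\infty$. Inequality \eqref{eq:key} holds for all of them with the same constants.
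\end{itemize}
\end{remark}

\section{Conclusions and discussion}\label{sec:conclusion}
Both generalisation bounds of \cite{JMSX} follow from \eqref{eq:key}, by taking a maximum or an average over the cells of one partition. The equation enters only through the one-sided bound \eqref{eq:onesided} below, which explains why the constants do not depend on $\varepsilon_{AC}$ or on the spatial resolution.

Two limitations remain. First, Lemma~\ref{lem:stab} does not extend to $\tau=2$: for $u=w=0$ and a constant $v=2c$, the error is then $2|c|$, while the residual has norm $2|c|^3$. Second, our threshold has $\log N_\epsilon$ of order $\epsilon^{-d/\alpha}\log(1/\epsilon)$ as $\epsilon\to0$. This improves on \cite{JMSX}, but it does not explain the moderate training sets that suffice in the experiments reported there.

\appendix
\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}
For $p,q\in H^2$, integration by parts and the monotonicity of $t\mapsto t^3$ give
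\begin{equation}\label{eq:onesided}
\begin{split}
(\cL(p)-\cL(q),p-q)&=-\varepsilon_{AC}^2\|\nabla(p-q)\|^2-(p^3-q^3,p-q)+\|p-q\|^2\\
&\le\|p-q\|^2 .
\end{split}
\end{equation}
Take the midpoints $p=\frac12(u+\Phi_\tau(u))$ and $q=\frac12(w+v)$. By \eqref{eq:res},
\[
2p-\tau\cL(p)=2u,\qquad 2q-\tau\cL(q)=2w-\cR(v;w).
\]
Subtract these equations and take the inner product with $p-q$. By \eqref{eq:onesided} and the Cauchy--Schwarz inequality,
\[
(2-\tau)\|p-q\|\le2\|u-w\|+\|\cR(v;w)\| .
\]
The lemma follows because $\Phi_\tau(u)-v=2(p-q)-(u-w)$ and $2/(2-\tau)\le a$.\qed

\section{Proof of Proposition~\ref{prop:cells}}\label{app:cells}
For $u\in B_{H^\alpha}$, each number $\langle\bk\rangle^2\hat u_{\bk}$ lies in the square $[-1,1]+i[-1,1]$. Divide this square into $\lceil1/\epsilon\rceil^2$ equal boxes of side at most $2\epsilon$, assigning each shared boundary point to the first box containing it. Place $u,w\in K$ in the same cell if $\langle\bk\rangle^2\hat u_{\bk}$ and $\langle\bk\rangle^2\hat w_{\bk}$ lie in the same box for every $|\bk|_\infty\le m_\epsilon$. This yields at most $J_\epsilon(m_\epsilon)$ relatively Borel cells. If $K\subset S_M$, the coefficients with $|\bk|_\infty>M$ vanish, so there are at most $J_\epsilon(\min\{M,m_\epsilon\})$ cells.

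For $|\bk|_\infty>m_\epsilon$ we have $1\le\epsilon^2\langle\bk\rangle^{2\alpha}$. Two elements of one cell therefore satisfy
\[
\|u-w\|^2\le8\epsilon^2\sum_{|\bk|_\infty\le m_\epsilon}\langle\bk\rangle^{-4}+\epsilon^2\|u-w\|_{H^\alpha}^2 .
\]
Since $d\le3$, at most $26n^2$ frequencies have $|\bk|_\infty=n\ge1$, so the sum is at most $1+26\pi^2/6<44$. Together with $\|u-w\|_{H^\alpha}\le2$, this gives $\|u-w\|^2\le356\,\epsilon^2<(19\epsilon)^2$.\qed

\end{document}
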